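# A Short Proof of the Necessity Theorem for Pooling Experiments with Consecutive Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Zhang bounded from below the average probability of decoding error of a random $k$-set design, and deduced their Necessity Theorem on the number of pools. In their model the positive set is uniform over a family of sets of equal size, and the pools are read with independent errors whose likelihoods are all nonzero. We prove the same bound, with the same constant and under the same assumptions, by applying Jensen's inequality once to a likelihood ratio. The proof does not use Fano's lemma, the data processing inequality, subadditivity of entropy, or a recursion for the number of positive pools. A separate argument shows that, for fixed error likelihoods, the necessary condition also holds eventually along any sequence of experiments whose error probability tends to zero.

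**Index Terms**—pooling experiment, group testing, consecutive positive, random $k$-set design, likelihood ratio, information-theoretic lower bound.

## 1 Introduction

Group testing goes back to Dorfman [4], who observed that a rare infection can be found cheaply by testing mixtures of blood samples. The same idea is used to screen a DNA library. There the items are clones, the clones carrying a given DNA sequence are called positives, and the tested mixtures are called pools. A basic question is how many pools are needed when the tests are unreliable.

### 1.1 Consecutive Positives and the Necessity Theorem

Neighboring clones of a clone map overlap, so positives tend to occur in runs. Colbourn [3] studied this situation combinatorially. Luo and Zhang [8] gave a probabilistic treatment that allows experimental errors. Their main theorem, the Necessity Theorem [8, Theorem 4], concerns designs in which each clone is put into $k$ of the $m$ pools at random. It says that the decoding error can vanish only if the logarithm of the number of possible positive sets is at most $I+1$, for an explicit quantity $I$. They obtain it by setting the error to zero in a quantitative bound [8, (XII)].

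### 1.2 Outline of the Proof

We prove the quantitative bound in full. We compare the true pooling results with fictitious ones, drawn independently of the positive set. The logarithm of the likelihood ratio has mean exactly $-I$, and under the fictitious results an algorithm can only guess. Jensen's inequality joins these two facts in one line.

## 2 Stochastic Models

This section fixes the model, which is that of [8]. Logarithms are to base 2.

### 2.1 Positives and Pooling Designs

A library has $n$ clones, and its positive set is written as a vector $X\in\{0,1\}^n$. A positive pattern $\boldsymbol d$ specifies the number $|\boldsymbol d|\ge1$ of positives and how they are grouped into runs. Let $\Omega(\boldsymbol d)$ be the set of vectors with this pattern, and put $M=|\Omega(\boldsymbol d)|$. We use only that $\Omega(\boldsymbol d)$ is a nonempty set of vectors, each with $|\boldsymbol d|$ ones.

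A pooling design is an $m\times n$ binary matrix $A$, whose rows are the pools. Let $1\le k\le m$.

**Assumption 1.** *$X$ is uniform on $\Omega(\boldsymbol d)$ and independent of $A$. The matrix $A$ is a random $k$-set design: its columns are independent uniform $k$-subsets of $\{1,\dots,m\}$.*

### 2.2 Pooling Results

Put $u_h=1$ if pool $h$ contains a positive, and $u_h=0$ otherwise. The observed results are $r=(r_1,\dots,r_m)\in\{0,1,2,3\}^m$.

**Assumption 2.** *Given $A$ and $X$, the results $r_1,\dots,r_m$ are independent, and $r_h=j$ with probability $f(j,u_h)$. All the likelihoods $f(j,i)$ are nonzero.*

This restates (VIII) and Assumption 5 of [8].

## 3 Random $k$-set Design

This section reviews the known arguments and then proves the theorem.

### 3.1 Motivation and Related Work

Luo and Zhang [8] apply Fano's lemma to each design and split the entropy of $r$ by subadditivity. Three lemmas follow. The first averages over designs by Jensen's inequality, the second gives a recursion for the law of the number of positive pools, and the third computes a conditional entropy.

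General results give shorter routes. The standard one, presented by Scarlett and Cevher [12, Theorem 1, Lemmas 1 and 2], combines Fano's lemma, data processing and tensorization of mutual information. Short proofs of Fano-type inequalities can be found in Baraud [1], Braun and Pokutta [2], and Gerchinovitz et al. [6]. The last two reduce to a pair of Bernoulli distributions by data processing, and then estimate the divergence of that pair. After any of these, an information quantity must still be evaluated for the design at hand. We keep that evaluation, which is Lemma 1. Everything else is replaced by one cancellation (Lemma 2) and one use of Jensen's inequality.

The devices we use are classical. Comparison with an auxiliary output distribution is standard in channel coding (see Polyanskiy et al. [10]). Johnson [7] and Scarlett and Cevher [11] used it for group testing, and the likelihood ratio below appears in [11, (9)], where it is treated by Chebyshev's inequality. Our Jensen step is the elementary half of the variational formula of Donsker and Varadhan [5]. Applying that formula to a multiple of an indicator is a known way to reach Fano-type bounds (see Massart [9, Chapter 2]). Our contribution is to apply this step directly to the joint law of $(A,X,r)$, so that no intermediate information inequality is needed.

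### 3.2 Problem Formulation

A positive detecting algorithm is any map $(A,r)\mapsto\phi_A(r)$. Let $S=1$ if $\phi_A(r)=X$, and $S=0$ otherwise. The average probability of decoding error is
$$
\varepsilon=\mathbb E_A[p_{err}(A)]=1-\mathbb E[S].
$$
Define
$$
\lambda=\Big(1-\frac km\Big)^{|\boldsymbol d|},\qquad q(j)=\lambda f(j,0)+(1-\lambda)f(j,1),
$$
$$
H_f(i)=-\sum_{j=0}^3f(j,i)\log f(j,i),
$$
and let $P(t)$ be the probability that exactly $t$ pools contain a positive. In [8], $q$ and $P$ are written $f_{\boldsymbol d,m,k}$ and $P^{|\boldsymbol d|}_{m,k}$. The quantity $I=I(\boldsymbol d,f,m,k)$ of the Necessity Theorem is
$$
I=-m\sum_{j=0}^3q(j)\log q(j)-\sum_tP(t)\big[tH_f(1)+(m-t)H_f(0)\big].\tag{I}
$$

### 3.3 A Lower Bound of $\mathbb E_A[p_{err}(A)]$

We need two facts about the likelihood ratio
$$
Z=\prod_{h=1}^m\frac{q(r_h)}{f(r_h,u_h)}.
$$
Both hold under Assumptions 1 and 2, and they are verified in Appendices A and B.

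**Lemma 1.** $\mathbb E[\log Z]=-I$.

**Lemma 2.** $\mathbb E[Z]=1$ *and* $\mathbb E[SZ]\le 1/M$.

**Theorem 3** (Necessity Theorem [8]). *Under Assumptions 1 and 2, every positive detecting algorithm satisfies*
$$
(1-\varepsilon)\log M\le I+1.\tag{II}
$$
*Thus $\varepsilon\ge1-(I+1)/\log M$ when $M\ge2$, and $\varepsilon=0$ is possible only if*
$$
\log|\Omega(\boldsymbol d)|\le I(\boldsymbol d,f,m,k)+1.\tag{III}
$$

*Proof.* Since $S\in\{0,1\}$, we have $M^S\le1+MS$. Lemma 1, Jensen's inequality and Lemma 2 give, in this order,
$$
(1-\varepsilon)\log M-I=\mathbb E\big[\log(M^SZ)\big]\le\log\mathbb E\big[(1+MS)Z\big]\le\log2=1.\qquad\blacksquare
$$

The probabilities $P(t)$ were never computed. They are not needed to evaluate $I$ either, because $\sum_ttP(t)=\sum_h\mathbb E[u_h]=m(1-\lambda)$ turns (I) into
$$
I=m\Big[-\sum_{j=0}^3q(j)\log q(j)-\lambda H_f(0)-(1-\lambda)H_f(1)\Big].\tag{IV}
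$$
Hence the random pooling designer of [8], which searches for $m$ and $k$ satisfying (III), can be run without the recursion.

The one remaining use of concavity reflects the content of the theorem. Take $|\boldsymbol d|=1$ and let $m\to\infty$ with $k/m$ fixed. Then (II) forces the bracket in (IV) to be nonnegative, which is the concavity inequality for entropy with weight $\lambda$.

### 3.4 Error Tending to Zero

When $M\ge2$, Assumption 2 makes every result compatible with every positive set, so $\varepsilon>0$. The substance of the result in [8] is therefore the bound (II), whose proof is now complete.

One may also ask whether (III) is necessary when $\varepsilon$ only tends to zero. This is not proved in [8], and it does not follow directly from (II), because $\varepsilon\log M$ need not be small. For fixed $f$ it is nevertheless true.

**Proposition 4.** *Fix $f$. Consider a sequence of experiments satisfying Assumptions 1 and 2, in which $n$, $\boldsymbol d$, $m$, $k$ and the algorithm may all vary. If $\varepsilon\to0$, then (III) holds for all but finitely many of them.*

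The proof is in Appendix C. It plays no part in the proof of Theorem 3.

## 4 Conclusion

The Necessity Theorem of Luo and Zhang, including its quantitative form, follows from two short computations with one likelihood ratio and a single use of Jensen's inequality. That proof uses only two properties of the design: it is independent of the positive set, and each pool is free of positives with probability $\lambda$.

## Appendix A: Proof of Lemma 1

Given $X$, each of the $|\boldsymbol d|$ positives misses pool $h$ independently with probability $1-k/m$. So $\Pr(u_h=0)=\lambda$, each $r_h$ has law $q$, and
$$
\mathbb E\Big[\sum_h\log q(r_h)\Big]=m\sum_jq(j)\log q(j).
$$
Given any $A$ and $X$ for which exactly $t$ pools contain a positive, $-\sum_h\log f(r_h,u_h)$ has mean $tH_f(1)+(m-t)H_f(0)$. Averaging over $t$ and adding the two means gives $-I$, by (I). ∎

## Appendix B: Proof of Lemma 2

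The triple $(A,X,r)$ takes the value $(a,x,y)$ with probability $\Pr(A=a)\,M^{-1}\prod_hf(y_h,u_h)$. Multiplying by $Z$ cancels the factors $f$ and leaves
$$
\Pr(A=a)\cdot\frac1M\cdot\prod_hq(y_h).
$$
The sum of these numbers over all $(a,x,y)$ is $1$. For each $(a,y)$, at most one $x$ has $S=1$, namely $x=\phi_a(y)$. So the sum over the triples with $S=1$ is at most $1/M$. ∎

## Appendix C: Proof of Proposition 4

As in second-order converses for channels [10], we use the fluctuations of the log-likelihood ratio. We bound them from below by the standard fourth moment method.

Suppose the claim fails, and pass to a subsequence on which $\log M>I+1$. Put $Y=\log Z+I$ and $\sigma^2=\mathbb E[Y^2]$. Lemma 1, Lemma 2 and the Cauchy–Schwarz inequality give, respectively,
$$
\mathbb E[Y]=0,\qquad\mathbb E[S\,2^Y]<\tfrac12,\qquad\mathbb E[(1-S)|Y|]\le\sigma\sqrt\varepsilon.
$$
From $2^y\ge1+y\ln2$ and $\mathbb E[SY]=-\mathbb E[(1-S)Y]$ we get $\frac12>1-\varepsilon-\sigma\sqrt\varepsilon$. Hence $\sigma\to\infty$. From $\max(y,0)\le2^y$ we then get
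$$
\mathbb E|Y|=2\,\mathbb E[\max(Y,0)]\le1+2\sigma\sqrt\varepsilon=o(\sigma).\tag{C.1}
$$
We show that $\mathbb E|Y|$ is in fact at least a constant multiple of $\sigma$.

A column misses two given pools with probability $\frac{(m-k)(m-k-1)}{m(m-1)}\le(1-\frac km)^2$. Thus $\operatorname{Cov}(u_h,u_{h'})\le0$ for $h\ne h'$. For a real function $g(j,i)$, put $G(i)=\sum_jf(j,i)g(j,i)$. By Assumption 2, the covariance of $g(r_h,u_h)$ and $g(r_{h'},u_{h'})$ equals $(G(1)-G(0))^2\operatorname{Cov}(u_h,u_{h'})\le0$. Therefore
$$
\operatorname{Var}\Big(\sum_hg(r_h,u_h)\Big)\le\sum_h\mathbb E\big[g(r_h,u_h)^2\big].\tag{C.2}
$$

Let $\delta=\min_{j,i}f(j,i)$, $B=2\log(1/\delta)$ and $\ell(j,i)=\log\big(q(j)/f(j,i)\big)$, so that $|\ell|\le B/2$. Let $v(i)$ be the variance of $\ell(\cdot,i)$ under $f(\cdot,i)$. Since $q$ and $f(\cdot,i)$ both sum to one, $\min_j\ell(j,i)\le0\le\max_j\ell(j,i)$. Each of these extremes has probability at least $\delta$, so
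$$
\frac\delta2\max_j\ell(j,i)^2\le v(i)\le B^2.
$$
Put $V=\sum_hv(u_h)$ and $w=\mathbb E[V]$. Applying (C.2) to $g=\ell$ and to $g(j,i)=v(i)$ gives
$$
\sigma^2\le2w/\delta,\qquad\mathbb E[V^2]\le w^2+B^2w.
$$
In particular, $w\to\infty$.

Let $N=Y-\mathbb E[Y\mid A,X]$. Given $A$ and $X$, this is a sum of independent centered terms, each at most $B$ in absolute value, with total variance $V$. Hence $\mathbb E[N^2]=w$ and, once $w\ge4B^2$,
$$
\mathbb E[N^4]\le\mathbb E[3V^2+B^2V]\le3w^2+4B^2w\le4w^2.
$$
Hölder's inequality gives $w^3\le(\mathbb E|N|)^2\,\mathbb E[N^4]$, so $\mathbb E|N|\ge\sqrt w/2$. Since $\mathbb E|N|\le2\,\mathbb E|Y|$, we obtain
$$
\mathbb E|Y|\ge\sqrt w/4\ge\sigma\sqrt{\delta/32},
$$
which contradicts (C.1). ∎
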